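# Adaptive estimation of linear functionals in functional linear models without a link condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a linear functional of the slope in the Gaussian functional linear model. The slope lies in an unknown ellipsoid with non-decreasing weights in a fixed basis. Johannes and Schenk obtained adaptation at a logarithmic cost under a link condition between this basis and the covariance operator. We determine the cost without that condition.

Suppose that the minimax risk on the ellipsoid is $O(n^{-\rho})$, where $0<\rho<1$. Up to logarithmic factors, the best adaptive rate that can be guaranteed for all covariance operators is $n^{-\rho^\star}$, for an explicit $\rho^\star<\rho$. We have $\rho^\star=\rho^2$ for $\rho\ge1/2$, whereas for $\rho\le1/5$ no rate can be guaranteed. The exponent comes from the problem of searching on a line. The lower bound holds for every functional that has infinitely many non-zero coefficients, of at most polynomial growth.

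For a given operator, we show that the cost of adaptation in the worst case over functionals equals a constant of simultaneous approximation, again up to logarithmic factors.

*Keywords:* Adaptation, Linear functional, Link condition, Modulus of continuity, Lepski's method, Linear search problem.

*AMS subject classifications:* Primary 62J05; secondary 62G05, 62G20.

## 1 Introduction

Let $X$ be a centered random element of a separable, infinite-dimensional Hilbert space $\mathbb H$, with covariance operator $\Gamma$, and let
$$Y=\langle\phi,X\rangle+\sigma\varepsilon. \tag{1.1}$$
From $n$ independent copies of $(Y,X)$ we wish to estimate $\ell(\phi)$, where $\ell$ is a known linear functional such as a point evaluation or a local average. Regularity of $\phi$ is expressed through its coefficients $[\phi]_j$ in a fixed orthonormal basis $(\psi_j)$. The slope belongs to an ellipsoid
$$\mathcal F_\beta=\Big\{h:\|h\|_\beta^2:=\sum_j\beta_j[h]_j^2\le1\Big\},$$
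whose non-decreasing weights $\beta$ are unknown.

Johannes and Schenk (2009) found the minimax rates for this problem. Johannes and Schenk (2011) then constructed one estimator that attains them up to a logarithmic factor for general weights $\beta$, subject to a side condition on the oracle dimension. Both papers assume the *link condition*
$$d^{-2}\sum_j\gamma_j^2[h]_j^2\le\|\Gamma h\|^2\le d^2\sum_j\gamma_j^2[h]_j^2,\qquad h\in\mathbb H, \tag{1.2}$$
for a decreasing sequence $\gamma$. In other words, the basis chosen by the statistician must nearly diagonalize the unknown operator.

Assumptions of this type are common in inverse problems; see Chen and Reiss (2011) and Comte and Johannes (2012). Cai and Hall (2006) measure regularity directly in the eigenbasis of $\Gamma$. For the integrated prediction risk, Cai and Yuan (2012) showed that no alignment of bases is needed. For a linear functional none is needed either when $\beta$ is known (Proposition 2.1 below). One may therefore expect (1.2) to be only a technical convenience.

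This paper shows that adaptation can fail badly without (1.2), and determines by how much. Consider all ellipsoids on which the minimax risk is $O(n^{-\rho})$. In the Gaussian model, the rate that can be guaranteed without knowing the ellipsoid is $n^{-\rho^\star}$, up to logarithmic factors and in the worst case over $\Gamma$. Some values are:

| minimax exponent $\rho$ | $\rho\ge 1/2$ | $1/3$ | $1/4$ | $\rho\le1/5$ |
|---|---|---|---|---|
| adaptive exponent $\rho^\star$ | $\rho^2$ | $1/15$ | $1/112$ | $0$ |

For $\rho>1/5$ this rate is attained by a single estimator that uses none of $\rho$, $\beta$ and $\Gamma$. The lower bound needs only two ellipsoids, one of them a Sobolev ball, and an operator with polynomially decaying eigenvalues. It applies to point evaluations, derivatives and local averages.

We also identify the operators for which the cost is a power of $\log n$, uniformly over functionals. The criterion is that one element of $\operatorname{span}(\psi_1,\dots,\psi_m)$ can approximate a given function nearly optimally in both the norm of $\mathbb H$ and the prediction norm. In the trigonometric basis, a Matérn-$3/2$ regressor meets the criterion although it violates (1.2). A regressor with squared-exponential covariance fails it.

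The closest general theory is due to Cai and Low (2004, 2005). They showed that adaptation between two convex classes is governed by a between-class modulus of continuity. They also gave an example, with different smoothness on the two sides of a point, in which the logarithmic cost of Lepski (1990) and Brown and Low (1996) becomes a power of $n$. Polynomial costs as such are therefore known. Our main new step is a sharp bound on the between-class modulus of two monotone ellipsoids in terms of their individual moduli, valid for every operator.

The extremal problem behind this bound turns out to be the linear search problem. The threshold $1/5$ corresponds to the competitive ratio $9$ of Beck and Newman (1970). The recursion defining $\rho^\star$ is the one found for bounded search by Hipke et al. (1999) and Bose et al. (2013).

Section 2 describes the estimators and reviews the minimax theory. Section 3 gives the risk bounds and the main arguments, and Section 4 treats examples. Technical proofs are in the Appendix.

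## 2 Methodology and review

The following assumption is in force throughout.

**Assumption 2.1.** The regressor $X$ is centered Gaussian with $\operatorname{tr}\Gamma\le1$. The error $\varepsilon$ is standard normal and independent of $X$. Moreover, $0<\sigma\le1$ and $n\ge2$.

Write $\|h\|_\Gamma^2=\langle\Gamma h,h\rangle$ and $\mathbb H_m=\operatorname{span}(\psi_1,\dots,\psi_m)$, with $\mathbb H_0=\{0\}$. Let $\Pi_m$ be the orthogonal projection onto $\mathbb H_m$, and put $\Pi_m^\perp=I-\Pi_m$.

The functional is $\ell(h)=\sum_j[\ell]_j[h]_j$. Let $\mathcal B$ be the set of non-decreasing sequences $\beta$ with values in $[1,\infty]$ such that $\beta_j\to\infty$ and $\sum_j[\ell]_j^2/\beta_j<\infty$. An infinite weight forces the corresponding coefficient to vanish. The set $\mathcal B$ is closed under the coordinate-wise minimum $\wedge$, and
$$\|h\|_\Gamma\le\|h\|\le\|h\|_\beta .$$
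The letters $C$ and $c$ denote positive constants, numerical unless stated otherwise.

### 2.1 Adaptive estimation procedure

**Ridge estimators.** For $\alpha\in\mathcal B$, equip $\{h:\|h\|_\alpha<\infty\}$ with the inner product
$$Q_\alpha(f,g)=\sum_{i=1}^n\langle X_i,f\rangle\langle X_i,g\rangle+\langle f,g\rangle_\alpha .$$
Let $v_\alpha$ represent $\ell$ in this inner product, and set
$$\widehat\ell_\alpha=\sum_{i=1}^nY_i\langle X_i,v_\alpha\rangle,\qquad \widehat V_\alpha=Q_\alpha(v_\alpha,v_\alpha)=\sup\{\ell(h)^2:Q_\alpha(h,h)\le1\}.$$

**Candidate weights.** Let $\widehat\Gamma=n^{-1}\sum_iX_i\otimes X_i$, $\tau_m=\sum_{j>m}\langle\widehat\Gamma\psi_j,\psi_j\rangle$ and $K=\lfloor\log_4n\rfloor$. Define the grid
$$\mathcal D=\big\{\min\{m\ge0:\tau_m\le i\tau_0/n^2\}:\ 1\le i\le n^2\big\}.$$
Each choice of $m_0\le\dots\le m_K$ in $\mathcal D$ defines weights $\alpha_j=\min\{4^k:j\le m_k\}$, where $\min\emptyset=\infty$. Let $\mathcal N$ be the collection of these sequences. It depends only on the regressors, is closed under $\wedge$, and has at most $n^{2K+2}$ elements.

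**Selection.** With $\lambda_n=8+\sqrt{(4K+10)\log n}$, put
$$I_\alpha=\big[\widehat\ell_\alpha-\lambda_n\widehat V_\alpha^{1/2},\ \widehat\ell_\alpha+\lambda_n\widehat V_\alpha^{1/2}\big],\qquad I^*_\alpha=\bigcap_{\alpha'\in\mathcal N}I_{\alpha\wedge\alpha'} .$$
Call $\alpha\in\mathcal N$ *admissible* if $I_\alpha^*\neq\emptyset$. The smallest element of $\mathcal N$ is always admissible. This rule combines the intersection of intervals of Goldenshluger and Nemirovski (1997) with pairwise comparisons in the manner of Goldenshluger and Lepski (2011).

We use two ways of choosing among admissible weights. Let $\widehat N(h)^2=(\|h\|_{\widehat\Gamma}^2+\|h\|^2/n)/4$, and define the empirical exponent
$$\widehat\rho_\alpha=\max\big\{r\in[0,1]:\ \ell(h)^2\le(\log n)\,\widehat N(h)^{2r}\|h\|_\alpha^{2-2r}\text{ whenever }\|h\|_\alpha<\infty\big\},$$
with $\max\emptyset=-1$. Let $\widehat\alpha_1$ maximize $\widehat\rho_\alpha$, and let $\widehat\alpha_2$ minimize $\widehat V_\alpha$, over the admissible $\alpha$. Ties are broken lexicographically. For $i=1,2$, the estimator $\widehat\ell^{(i)}$ is the midpoint of $I^*_{\widehat\alpha_i}$, truncated to $[-n,n]$. We make no claim of computational efficiency.

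### 2.2 Review of minimax theory

Write
$$R_n[\widetilde\ell;\mathcal F]=\sup_{\phi\in\mathcal F}\mathbb E|\widetilde\ell-\ell(\phi)|^2,\qquad R_n^*[\mathcal F]=\inf_{\widetilde\ell}R_n[\widetilde\ell;\mathcal F].$$
The infimum includes estimators that use $\Gamma$ and $\sigma$, so our lower bounds hold even when these are known. Define the squared modulus of continuity
$$\omega(x;\beta)=\sup\{\ell(h)^2:\|h\|_\beta^2+x^{-1}\|h\|_\Gamma^2\le1\},\qquad\omega_n(\beta)=\omega(1/n;\beta).$$
Since $\|h\|_\Gamma\le\|h\|_\beta$,
$$\sup_{\phi\in\mathcal F_\beta}\ell(\phi)^2\le(1+x^{-1})\,\omega(x;\beta). \tag{2.1}$$

The next result is a random-design version of facts from Donoho (1994) and Cai and Low (2004). It is proved in Appendix B.

**Proposition 2.1.** *For all $\beta,\beta'\in\mathcal B$,*
$$R_n^*[\mathcal F_\beta\cup\mathcal F_{\beta'}]\ge\frac{\sigma^2}{8}\,\omega_n(\beta\wedge\beta'),\qquad R_n[\widehat\ell_\beta;\mathcal F_\beta]\le C\,\omega_n(\beta).$$

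Thus $\omega_n(\beta)$ is the minimax rate on $\mathcal F_\beta$, whether or not $\Gamma$ is known. For $0<\rho<1$ and $L>0$ put
$$\mathcal B_{\rho,L}=\{\beta\in\mathcal B:\ \omega(x;\beta)\le Lx^\rho\text{ for all }0<x\le1\}.$$
This set depends on $\ell$ and $\Gamma$. As $\omega$ is monotone in $x$, we have $R_n^*[\mathcal F_\beta]=O(n^{-\rho})$ if and only if $\beta\in\mathcal B_{\rho,L}$ for some $L$.

## 3 Risk bounds for adaptive estimation

### 3.1 The worst case over all covariance operators

For $0<\rho<1$ put $q=(1-\rho)/\rho$, and define
$$w_{-1}=0,\qquad w_0=1,\qquad w_k=q(w_{k-1}-w_{k-2})\quad(k\ge1). \tag{3.1}$$
If $\rho>1/5$, then $q=4\cos^2\theta$ for some $\theta\in(0,\pi/2)$, and $w_k=q^{k/2}\sin((k+1)\theta)/\sin\theta$. Hence there is a first index $J\ge2$ with $w_J\le0$. Set $T=w_0+\dots+w_{J-1}$, and define
$$\rho^\star=\begin{cases}\rho/T,&\rho>1/5,\\0,&\rho\le1/5.\end{cases}$$
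For example, $\rho^\star=\rho^2$ on $[1/2,1)$ and $\rho^\star=\rho^3/(\rho^2+(1-\rho)^2)$ on $[1/3,1/2]$.

**Theorem 3.1.** *Let $1/5<\rho<1$ and $L>0$. For every functional $\ell$, every $\Gamma$ as in Assumption 2.1 and every $\beta\in\mathcal B_{\rho,L}$,*
$$R_n[\widehat\ell^{(1)};\mathcal F_\beta]\le C(L)\,(\log n)^3\,n^{-\rho^\star}.$$

**Theorem 3.2.** *Suppose that $[\ell]_j\ne0$ for infinitely many $j$, and that $[\ell]_j=O(j^\nu)$ for some $\nu\ge0$. Let $0<\rho<1$, $a>1/2$ and $p>5(1+\nu+a\rho)/(1-\rho)$, and put $\beta_j=j^{2p}$. There are $L,c>0$, depending only on $\ell,\rho,a,p$, for which the following holds.*

*(i) For every $n$ there is a pair $(\Gamma,\beta')$ such that*
$$R_n^*[\mathcal F_\beta\cup\mathcal F_{\beta'}]\ge c\,\sigma^2n^{-\rho^\star}.$$

*(ii) For every positive sequence $\delta_n\to0$ there is one pair $(\Gamma,\beta')$, independent of $n$, such that*
$$R_n^*[\mathcal F_\beta\cup\mathcal F_{\beta'}]\ge\sigma^2\delta_n\,n^{-\rho^\star}\quad\text{for infinitely many }n.$$

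*In both parts, $\Gamma$ is injective with trace at most one and eigenvalues of order $j^{-2a}$. The weights $\beta'$ are finite with $\beta'_1=1$, and both $\beta$ and $\beta'$ belong to $\mathcal B_{\rho,L}$.*

**Remark 3.1.** Part (i) shows that the exponent in Theorem 3.1 is sharp. For $\rho\le1/5$ it shows that, in the worst case, no estimator improves on the constant estimator $0$ by more than a constant factor. Part (ii) excludes adaptation at a logarithmic cost even if the constants may depend on the ellipsoid, the functional and the operator. □

The central step is the following deterministic inequality.

**Lemma 3.3.** *Let $1/5<\rho<1$, let $N$ be a seminorm with $N\le\|\cdot\|$, and let $\beta,\beta'\in\mathcal B$. Suppose that*
$$|\ell(f)|\le N(f)^\rho\|f\|_\alpha^{1-\rho}\qquad\text{for }\alpha\in\{\beta,\beta'\}\text{ and }\|f\|_\alpha<\infty .$$
*Then $|\ell(h)|\le4N(h)^{\rho^\star}$ whenever $\|h\|_{\beta\wedge\beta'}\le1$.*

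*Proof.* Fix $S\ge0$ with $N(h)\le e^{-S}$. It suffices to prove $|\ell(h)|\le4e^{-\rho S/T}$.

Put $x_j=\frac12\log\beta_j$, $y_j=\frac12\log\beta_j'$ and $z_j=x_j\wedge y_j$. Let $M\ge0$ be the first index with $z_{M+1}\ge S$. Set $D_0=0$ and
$$D_m=\min\Big\{\max_{j\le m}(x_j-z_j),\ \max_{j\le m}(y_j-z_j)\Big\},\qquad1\le m\le M .$$
These numbers are finite, because $x_m$ or $y_m$ is finite.

*Step 1: truncation.* Fix $m\le M$ and let $\zeta_m=S\wedge z_{m+1}$. Split $\Pi_m^\perp h$ according to whether $\beta_j\le\beta_j'$. This gives an element of $\mathcal F_\beta$ and an element of $\mathcal F_{\beta'}$, each of norm at most $\|\Pi_m^\perp h\|\le e^{-\zeta_m}$. Hence $|\ell(\Pi_m^\perp h)|\le2e^{-\rho\zeta_m}$.

Moreover, $N(\Pi_mh)\le2e^{-\zeta_m}$, and one of $\|\Pi_mh\|_\beta$ and $\|\Pi_mh\|_{\beta'}$ is at most $e^{D_m}$. Therefore $|\ell(h)|\le4e^{-\rho(\zeta_m-qD_m)}$. With
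$$b=\max_{0\le m\le M}(\zeta_m-qD_m)\ge0,$$
it remains to show that $S\le bT$. This is clear if $M=0$, so let $M\ge1$.

*Step 2: crossings.* Divide $\{1,\dots,M\}$ into maximal intervals $A_0,\dots,A_R$ on which, alternately, $x_j\ge y_j$ or $x_j<y_j$. Let $m_k=\max A_k$ and $m_{-1}=0$. For $k<R$ let $u_k=\max_{j\in A_k}|x_j-y_j|$.

The sequence that is larger on $A_k$ equals $z$ at the index $m_k+1$. By monotonicity,
$$z_{m_k+1}\ge z_{m_{k-1}+1}+u_k\qquad(k<R).$$
The other sequence equals $z$ throughout $A_k$, so $D_{m_k}\le\max_{i<k}u_i$ for all $k\le R$. Here an empty maximum is $0$. The definition of $b$ now gives
$$u_0+\dots+u_k\le b+q\max_{i<k}u_i\quad(k<R),\qquad S\le b+q\max_{i<R}u_i . \tag{3.2}$$

Delete every $u_k$ that is smaller than one of its predecessors. This preserves (3.2) and leaves a non-decreasing sequence $u_0,\dots,u_{r-1}$. Put $s_k=u_0+\dots+u_k$ for $0\le k<r$, $s_r=S$, and $s_k=0$ for $k<0$. Then
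$$s_k-qs_{k-1}+qs_{k-2}\le b\qquad\text{for every integer }k\le r .$$

*Step 3: summation.* Multiply the inequality for $k=r-i$ by $w_i>0$, and sum over $0\le i<J$. By (3.1) the intermediate terms cancel, leaving
$$s_r-w_Js_{r-J}+qw_{J-1}s_{r-J-1}\le bT .$$
Since $w_J\le0$ and all $s_k\ge0$, we obtain $S\le bT$. ∎

**Remark 3.2.** Consider a searcher on the line who turns at distances $u_0,u_1,\dots$ on alternate sides of the origin. Up to the additive term $b$, the inequalities (3.2) say that the searcher has competitive ratio $1+2q=2/\rho-1$. The searcher can go on forever exactly when this ratio is at least $9$, that is, when $\rho\le1/5$. □

We also need the following property of the selection rule, proved in Appendix B.

**Proposition 3.4.** *There is an event $\mathcal E$ with $P(\mathcal E^c)\le Cn^{-3}$ on which the following holds.*

*(a) We have $c\|h\|_\Gamma\le\widehat N(h)\le\|h\|$ for all $h$, and $c\,\omega_n(\alpha)\le\widehat V_\alpha\le C\omega_n(\alpha)$ for all $\alpha\in\mathcal B$.*

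*(b) If $\beta\in\mathcal B$ and $\phi\in\mathcal F_\beta$, there is an admissible $\beta^\circ\ge\beta$ such that, for every admissible $\alpha$ and every $y\in I_\alpha^*$,*
$$|y-\ell(\phi)|^2\le C\big\{(\log n)^2\,\widehat V_{\alpha\wedge\beta^\circ}+\omega_n(\beta)\big\}.$$

*Proof of Theorem 3.1.* By (2.1), $\ell(\phi)^2\le2L$. The estimator is bounded by $n$, so we may assume that $n$ exceeds a constant depending on $L$. Truncation then cannot increase the error, and $\mathcal E^c$ contributes at most $C/n$ to the risk.

For $0<x\le1$ we have $\ell(h)^2\le Lx^\rho(\|h\|_\beta^2+x^{-1}\|h\|_\Gamma^2)$. Choose $x=\|h\|_\Gamma^2/\|h\|_\beta^2$, or let $x\to0$ if this ratio vanishes. On $\mathcal E$ we obtain
$$\ell(h)^2\le2L\|h\|_\Gamma^{2\rho}\|h\|_\beta^{2-2\rho}\le(\log n)\,\widehat N(h)^{2\rho}\|h\|_{\beta^\circ}^{2-2\rho}.$$
Thus $\widehat\rho_{\widehat\alpha_1}\ge\widehat\rho_{\beta^\circ}\ge\rho$. Since $\widehat N\le\|\cdot\|_{\widehat\alpha_1}$, the inequality defining $\widehat\rho_{\widehat\alpha_1}$ also holds with exponent $\rho$.

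Apply Lemma 3.3 to the functional $\ell/\sqrt{\log n}$, the seminorm $\widehat N$, and the weights $\widehat\alpha_1$ and $\beta^\circ$. If $Q_{\widehat\alpha_1\wedge\beta^\circ}(h,h)\le1$, then $\|h\|_{\widehat\alpha_1\wedge\beta^\circ}\le1$ and $\widehat N(h)^2\le1/n$. Therefore
$$\widehat V_{\widehat\alpha_1\wedge\beta^\circ}\le16(\log n)\,n^{-\rho^\star}.$$
Proposition 3.4(b) and the bound $\omega_n(\beta)\le Ln^{-\rho}$ complete the proof. ∎

The lower bound rests on a finite-dimensional design with one nearly invisible direction $g$. It is constructed in Appendix C.

**Lemma 3.5.** *Let $0<\rho<1$ and $n\ge2$. There exist*

- *an integer $J\ge2$ and a number $B$ with $1\le B\le C(\rho)n^{\rho^\star/2}$,*
- *numbers $0=s_0<\dots<s_{J+1}$ with increments at least $1$ and with $s_{k+1}\le5s_k$ for $k\ge1$,*
- *a Hilbertian norm $|\cdot|_*$ on the vectors $f=(f_0,\dots,f_{J-1})$,*

*such that:*

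*(a) $|f|_*^2\le2\sum_k4^{-k}f_k^2$ for all $f$;*

*(b) the vector $g=(2^{-k}e^{-s_k})_{0\le k<J}$ satisfies $|g|_*^2\le1/n$;*

*(c) if $|f_0|\le1$, and $|f_k|\le e^{-s_{k+1}}$ either for all even $k$ or for all odd $k$, then $|f_0|\le2B|f|_*^\rho$.*

*Proof of Theorem 3.2.* Constants in this proof may depend on $\ell,\rho,a,p$.

*The weights.* We construct successive finite blocks of indices, numbered $i=1,2,\dots$, and mostly suppress $i$ in the notation. Start block $i$ at the first index $j_0\ge\max(5p,2^i)$ that lies beyond the previous block and has $[\ell]_{j_0}\ne0$. Then choose any $n_i\ge2$, apply Lemma 3.5 with $n=n_i$, and set $j_k=\lceil j_0e^{s_k/p}\rceil$. Note that $j_{k+1}-j_k\ge j_0/p-1\ge4$.

The block is the union of the intervals $[j_k,j_{k+2})$ over even $k<J$. On each such interval put
$$\beta_j'=j_0^{2p}e^{2s_{k+1}} .$$
Outside the blocks put $\beta'_j=\beta_j$. Then $\beta'$ is non-decreasing. Since $s_{k+2}\le5s_{k+1}$, we also have $\beta_j'\ge j^{2p/5}$ for all $j$. In particular, $\beta,\beta'\in\mathcal B$.

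For even $k<J$, let $P_k$ consist of the first two indices of $[j_k,j_{k+2})$. If $k+1<J$, let $P_{k+1}$ consist of the last two. Because $j_0\ge5p$, the following holds for $j\in P_k$:
$$\begin{aligned}k\text{ even:}&\quad\beta_j\le4j_0^{2p}e^{2s_k},&&\beta_j'=j_0^{2p}e^{2s_{k+1}},\\ k\text{ odd:}&\quad\beta_j\ge\tfrac14j_0^{2p}e^{2s_{k+1}},&&\beta_j'=j_0^{2p}e^{2s_k}.\end{aligned} \tag{3.3}$$

*The operator.* Let $\eta=\min(1,|[\ell]_{j_0}|)$. In each plane $\operatorname{span}(\psi_j:j\in P_k)$ choose a unit vector $e_k$ such that
$$\ell(e_0)=\eta/B,\qquad\ell(e_k)=0\quad(k\ge1).$$
In the same plane take a unit vector orthogonal to $e_k$, and call it $\varphi_j$ with $j=\min P_k$. For each index $j$ outside all pairs, put $\varphi_j=\psi_j$. Let $\Lambda$ be the index set of the $\varphi_j$. Together with all the $e_k$, these vectors form an orthonormal basis.

For $f\in\mathbb H$, let $f^{(i)}=(\langle f,e_k\rangle)_{k<J}$ be its coordinates in block $i$. Define $\Gamma$ by
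$$\|f\|_\Gamma^2=\gamma_0\Big\{\sum_{i\ge1}4^{-i}|f^{(i)}|_*^2+\sum_{j\in\Lambda}j^{-2a}\langle f,\varphi_j\rangle^2\Big\},\qquad\gamma_0=\Big(1+\sum_{j\ge1}j^{-2a}\Big)^{-1}.$$
This operator is injective, and Lemma 3.5(a) gives $\operatorname{tr}\Gamma\le1$. By the same bound, the first sum contributes $O(\log^2(1/t))$ eigenvalues above $t$ as $t\to0$. The set $\Lambda$ contains at least half of each $\{1,\dots,m\}$. Hence the eigenvalues of $\Gamma$ are of order $j^{-2a}$.

*Each ellipsoid separately.* Let $f$ belong to $\mathcal F_\beta$ or to $\mathcal F_{\beta'}$, with $\|f\|_\Gamma^2\le x$. Then $|\langle f,\varphi_j\rangle|\le\min(j^{-p/5},Cj^ax^{1/2})$. By the condition on $p$,
$$\sum_{j\in\Lambda}|\ell(\varphi_j)\langle f,\varphi_j\rangle|\le Cx^{\rho/2}\sum_jj^{\nu+a\rho-(1-\rho)p/5}\le Cx^{\rho/2}.$$
By (3.3), the vector $j_0^pf^{(i)}/2$ satisfies the hypothesis of Lemma 3.5(c). The contribution to $\ell(f)$ of the vectors $e_k$ in block $i$ is therefore bounded by
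$$\frac\eta B|f_0^{(i)}|\le4j_0^{-p(1-\rho)}|f^{(i)}|_*^\rho\le C\,2^{-5i}\,2^{i\rho}x^{\rho/2}.$$
Summing over $i$ gives $\beta,\beta'\in\mathcal B_{\rho,L}$, with $L$ independent of the choice of the $n_i$.

*The union.* In block $i$ let $h=\frac14j_0^{-p}\sum_kg_ke_k$. By (3.3), $\|h\|^2_{\beta\wedge\beta'}\le1/3$. By Lemma 3.5(b), $n_i\|h\|_\Gamma^2\le1/16$. Since $\ell(h)=\eta j_0^{-p}/(4B)$, Proposition 2.1 yields
$$R_{n_i}^*[\mathcal F_\beta\cup\mathcal F_{\beta'}]\ge\sigma^2c_i\,n_i^{-\rho^\star},\qquad c_i=c(\rho)\,\eta^2j_0^{-2p}.$$
The number $c_i$ is determined before $n_i$ is chosen. For (i), take $n_1=n$. For (ii), take $n_i>n_{i-1}$ so large that $\delta_{n_i}\le c_i$. ∎

### 3.2 A given covariance operator

For fixed $\Gamma$, define the price of adaptation by
$$\mathcal P_n(\Gamma)=\sup_\ell\ \inf_{\widetilde\ell}\ \sup_{\beta\in\mathcal B:\ \omega_n(\beta)\le1}\ \frac{R_n[\widetilde\ell;\mathcal F_\beta]}{\omega_n(\beta)+1/n}.$$
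The term $1/n$ means that we do not ask for accuracy beyond the parametric rate.

Put $\|h\|_{(t)}^2=\|h\|_\Gamma^2+t\|h\|^2$ and $E_m(h;t)=\min_{g\in\mathbb H_m}\|h-g\|_{(t)}^2$. Define
$$\kappa_n(\Gamma)=\sup\frac{E_m(h;t)}{E_m(h;1/n)+t\|\Pi_m^\perp h\|^2}. \tag{3.4}$$
The supremum is over $m\ge0$, $t\in[1/n,1]$, and all $h\notin\mathbb H_m$ with finitely many non-zero coefficients. Taking $t=1/n$ shows that $\kappa_n\ge1/2$.

In the numerator of (3.4) one approximant must serve for two norms. In the denominator each norm has its own. This is a version of the $K$-closedness constant of interpolation theory (Pisier, 1992).

**Theorem 3.6.** *For every $\Gamma$ as in Assumption 2.1,*
$$\frac{\sigma^2}{16}\,\kappa_n(\Gamma)\le\mathcal P_n(\Gamma)\le C(\log n)^4\,\kappa_n(\Gamma).$$
*The upper bound is attained without knowledge of $\Gamma$: whenever $\omega_n(\beta)\le1$,*
$$R_n[\widehat\ell^{(2)};\mathcal F_\beta]\le C\big\{(\log n)^4\kappa_n(\Gamma)\,\omega_n(\beta)+1/n\big\}. \tag{3.5}$$
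*The lower bound uses only functionals of norm at most $\sqrt2$, which may depend on $n$.*

Consequently, $\mathcal P_n(\Gamma)$ is bounded by a power of $\log n$ if and only if $\kappa_n(\Gamma)$ is.

*Proof. Upper bound.* We first show that, for $\alpha,\alpha'\in\mathcal N$,
$$\omega_n(\alpha\wedge\alpha')\le18(K+1)^2\kappa_n\max\{\omega_n(\alpha),\omega_n(\alpha')\}. \tag{3.6}$$
Let $\|h\|_{\alpha\wedge\alpha'}^2+n\|h\|_\Gamma^2\le1$. Put $m_k=\#\{j:\alpha_j\wedge\alpha_j'\le4^k\}$ and $t_k=4^k/n$ for $0\le k\le K$. Both $\|h\|_{(1/n)}^2$ and $t_k\|\Pi_{m_k}^\perp h\|^2$ are at most $1/n$. Hence there are $g_k\in\mathbb H_{m_k}$ with
$$\|h-g_k\|_{(t_k)}^2\le2\kappa_n/n .$$
Since $h\in\mathbb H_{m_K}$, we can take $g_K=h$.

Set $g_{-1}=0$ and $f_k=g_k-g_{k-1}\in\mathbb H_{m_k}$. The triangle inequality and $t_k=4t_{k-1}$ give
$$n\|f_k\|_\Gamma^2+4^k\|f_k\|^2\le18\kappa_n .$$
By monotonicity, one of $\alpha$ and $\alpha'$ is at most $4^k$ on all of $\{1,\dots,m_k\}$. Thus $\ell(f_k)^2\le18\kappa_n\max\{\omega_n(\alpha),\omega_n(\alpha')\}$. As $h=\sum_kf_k$, this proves (3.6).

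On $\mathcal E$ we have $\widehat V_{\widehat\alpha_2}\le\widehat V_{\beta^\circ}\le\widehat V_\beta$. Proposition 3.4(a) and (3.6) then give
$$\widehat V_{\widehat\alpha_2\wedge\beta^\circ}\le C(\log n)^2\kappa_n\,\omega_n(\beta).$$
By (2.1), $\ell(\phi)^2\le n+1\le n^2$. So truncation does no harm, and $\mathcal E^c$ contributes at most $C/n$. Proposition 3.4(b) now yields (3.5).

*Lower bound.* Fix $m,t,h$ as in (3.4), with $h\in\mathbb H_M$, and call their ratio $r$. Subtracting an element of $\mathbb H_m$ from $h$ leaves $r$ unchanged. We may therefore assume that $\|h\|_{(1/n)}^2=E_m(h;1/n)$.

Let $h_t$ be the component of $h$ orthogonal to $\mathbb H_m$ in $\langle\cdot,\cdot\rangle_{(t)}$, and put
$$\ell(f)=\langle f,h_t\rangle_{(t)}/\|h_t\|_{(t)} .$$
Then $\ell$ vanishes on $\mathbb H_m$, $\ell(h)^2=E_m(h;t)$, and $|\ell(f)|\le\|f\|_{(t)}\le\sqrt2\|f\|$.

Let $\beta_j=1$ for $j\le m$ and $\beta_j'=nt$ for $j\le M$, and let all other weights be infinite. Then $\omega_n(\beta)=0$ and $\omega_n(\beta')\le1/n$. On the other hand,
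$$\|h\|_{\beta\wedge\beta'}^2+n\|h\|_\Gamma^2\le n\big\{E_m(h;1/n)+t\|\Pi_m^\perp h\|^2\big\},$$
so $\omega_n(\beta\wedge\beta')\ge r/n$. Proposition 2.1 gives $\mathcal P_n\ge\sigma^2r/16$. Taking the supremum over $m,t,h$ finishes the proof. ∎

**Remark 3.3.** Under (1.2), operator monotonicity of the square root gives $d^{-1}\|h\|_\gamma^2\le\|h\|_\Gamma^2\le d\|h\|_\gamma^2$. The approximant $\Pi_mh$ then shows that $\kappa_n\le d^2$. In this case the bound of Johannes and Schenk (2011) has a smaller logarithmic factor than (3.5). We do not claim that our powers of $\log n$ are optimal. □

**Remark 3.4.** Bounds on $\sigma$, $\operatorname{tr}\Gamma$ and the radius of the ellipsoid need not be known. Apply the procedures to the data $(Y_i/\log^2n,\ X_i/\log n)$ and the functional $\ell/\log n$, and multiply the result by $\log^2n$. For large $n$ the rescaled model meets our normalizations. Its modulus is at most $\omega$, and its constant (3.4) is at most $\max\{\kappa_n(\Gamma),1+\operatorname{tr}\Gamma\}$. Both upper bounds thus persist for large $n$, with an additional factor of order $(\log n)^4$. □

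## 4 Examples: local functionals and stationary regressors

Let $\mathbb H=L^2[0,1]$, with $\psi_1=1$, $\psi_{2j}(s)=\sqrt2\cos(2\pi js)$ and $\psi_{2j+1}(s)=\sqrt2\sin(2\pi js)$.

**Point-wise and local average estimation.** Theorem 3.2 applies with $\nu=0$ to $\phi(t_0)$, and with $\nu=k$ to $\phi^{(k)}(t_0)$. It also applies with $\nu=0$ to $b^{-1}\int_0^b\phi$ for $0<b<1$, because the indicator of $[0,b]$ is not a trigonometric polynomial.

For instance, take $a=1$, $p=8$ and $\rho=1/5$. There is a Gaussian regressor, with eigenvalues of the same order as those of Brownian motion, for which $\phi(t_0)$ can be estimated with risk $O(n^{-1/5})$ on the periodic Sobolev ball of order $8$. The same rate holds on a second ellipsoid. On the union of the two, every estimator has maximal risk at least $\sigma^2/\log\log n$ for infinitely many $n$.

**Stationary regressors.** The operators in Theorem 3.2 are constructed for the purpose. Theorem 3.6 also distinguishes between two standard processes. The proof of the next result is in Appendix D.

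**Proposition 4.1.**

*(i) If $\operatorname{Cov}(X(s),X(t))=(1+|s-t|)e^{-|s-t|}$, then (1.2) fails for every $\gamma$ and $d$, but $\sup_n\kappa_n(\Gamma)<\infty$.*

*(ii) If $\operatorname{Cov}(X(s),X(t))=e^{-(s-t)^2}$, then for all large $n$,*
$$\kappa_n(\Gamma)\ge\exp\Big(\frac{\log n}{7\log\log n}\Big).$$

For the first process the price $\mathcal P_n(\Gamma)$ is $O((\log n)^4)$. For the second it exceeds every power of $\log n$.

## Appendix

### A Preliminary result due to normality

We use the following inequality of Koltchinskii and Lounici (2017). Let $\widehat\Sigma$ be the sample covariance of $n$ independent centered Gaussian vectors with covariance $\Sigma$, and let $r=\operatorname{tr}\Sigma/\|\Sigma\|$. For $u\ge1$, with probability at least $1-e^{-u}$,
$$\|\widehat\Sigma-\Sigma\|\le C\|\Sigma\|\max\big\{\sqrt{r/n},\ r/n,\ \sqrt{u/n},\ u/n\big\}.$$

**Lemma A.1.** *There is an event $\Omega$, depending only on the regressors, with $P(\Omega^c)\le Ce^{-cn}$, on which $\operatorname{tr}\widehat\Gamma\le3$ and the assertions of Proposition 3.4(a) hold.*

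*Proof.* Let $A\ge1$ be a large numerical constant. We may assume $n\ge A$. The covariance of $(\Gamma+A/n)^{-1/2}X$ has norm at most $1$ and trace at most $n/A$. With $u=n/A$, the inequality above bounds its sampling error by $C/\sqrt A\le1/2$. Hence, with probability at least $1-e^{-n/A}$,
$$\tfrac12(\Gamma+A/n)\le\widehat\Gamma+A/n\le\tfrac32(\Gamma+A/n).$$
On this event, $\Gamma+1/n$ and $\widehat\Gamma+1/n$ are comparable up to numerical factors. Since $\|h\|\le\|h\|_\alpha$, so are $Q_\alpha(h,h)$ and $n\|h\|_\Gamma^2+\|h\|_\alpha^2$.

Finally, $\mathbb Ee^{\|X\|^2/4}=\det(I-\Gamma/2)^{-1/2}\le e^{1/2}$. Markov's inequality gives $P(\operatorname{tr}\widehat\Gamma>3)\le e^{-n/4}$, and $\operatorname{tr}\widehat\Gamma\le3$ implies $\widehat N\le\|\cdot\|$. ∎

### B Proofs of Propositions 2.1 and 3.4

For every $f$ with $\|f\|_\alpha<\infty$, the definition of $v_\alpha$ gives
$$\widehat\ell_\alpha-\ell(f)=Z_\alpha+\sum_i\langle X_i,\phi-f\rangle\langle X_i,v_\alpha\rangle-\langle f,v_\alpha\rangle_\alpha,\qquad Z_\alpha=\sigma\sum_i\varepsilon_i\langle X_i,v_\alpha\rangle. \tag{B.1}$$

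*Proof of Proposition 2.1.* Let $\|h\|_{\beta\wedge\beta'}^2+n\|h\|_\Gamma^2\le1$. Write $h=h'+h''$, where $h'$ keeps the coordinates with $\beta_j\le\beta_j'$. Then $\sigma h'\in\mathcal F_\beta$ and $-\sigma h''\in\mathcal F_{\beta'}$.

The sample laws under these two slopes have Kullback–Leibler divergence $n\|h\|_\Gamma^2/2\le1/2$. By Pinsker's inequality, the minimum of their densities has integral at least $1/2$. The two squared errors of any estimate sum to at least $\sigma^2\ell(h)^2/2$. Hence the larger of the two risks is at least $\sigma^2\ell(h)^2/8$.

For the upper bound, take $\alpha=\beta$ and $f=\phi$ in (B.1). Given the regressors, the risk is at most
$$\sum_i\langle X_i,v_\beta\rangle^2+\|v_\beta\|_\beta^2=\widehat V_\beta .$$
This is at most $C\omega_n(\beta)$ on $\Omega$. By (2.1), it is always at most $(n+1)\omega_n(\beta)$. Lemma A.1 completes the proof. ∎

*Proof of Proposition 3.4.* Let $\mathcal E$ be the part of $\Omega$ on which $|Z_\alpha|\le(\lambda_n-8)\widehat V_\alpha^{1/2}$ for all $\alpha\in\mathcal N$. Given the regressors, $Z_\alpha$ is centered normal with variance at most $\widehat V_\alpha$. Thus
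$$P(\mathcal E^c)\le P(\Omega^c)+n^{2K+2}n^{-(2K+5)}\le Cn^{-3}.$$
Part (a) holds on $\Omega$.

For (b), let $m_k=\#\{j:\beta_j\le4^k\}$ for $0\le k\le K$. Let $m_k^\circ$ be the largest element of $\mathcal D$ not exceeding $m_k$; note that $0\in\mathcal D$. By the construction of the grid,
$$\tau_{m_k^\circ}-\tau_{m_k}\le\tau_0/n^2\le3/n^2 .$$
The indices $m_k^\circ$ define a sequence $\beta^\circ\in\mathcal N$ with $\beta^\circ\ge\beta$.

Obtain $\phi^\circ$ from $\phi$ by deleting the coordinates in $\bigcup_k(m_k^\circ,m_k]$ and those beyond $m_K$. On the remaining coordinates $\beta_j^\circ\le4\beta_j$, so $\|\phi^\circ\|_{\beta^\circ}\le2$.

The first deleted set carries at most $3(K+1)/n^2$ of the trace of $\widehat\Gamma$. For the second, $\|\Pi_{m_K}^\perp\phi\|^2\le4^{-K}\le4/n$. Therefore
$$\sqrt n\,\|\phi-\phi^\circ\|_{\widehat\Gamma}\le\sqrt{3(K+1)/n}+\sqrt{12}\le6 .$$
Now apply (B.1) with $f=\phi^\circ$ and use the Cauchy–Schwarz inequality. This shows that $\ell(\phi^\circ)\in I_\alpha$ for every $\alpha\in\mathcal N$ with $\alpha\le\beta^\circ$. In particular, $\beta^\circ$ is admissible.

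If $y\in I_\alpha^*$, then both $y$ and $\ell(\phi^\circ)$ lie in $I_{\alpha\wedge\beta^\circ}$. Hence $|y-\ell(\phi^\circ)|\le2\lambda_n\widehat V_{\alpha\wedge\beta^\circ}^{1/2}$, where $\lambda_n\le C\log n$. Finally, $Q_\beta(\phi-\phi^\circ,\phi-\phi^\circ)\le37$, so $\ell(\phi-\phi^\circ)^2\le37\widehat V_\beta\le C\omega_n(\beta)$. ∎

### C Proof of Lemma 3.5

We choose $u_{-1}=0$ and $1\le u_0\le\dots\le u_J$, with $u_k\le4u_{k-1}$ for $k\ge1$. The numbers $s_k=u_0+\dots+u_{k-1}$ then have the required spacing. We also choose $S\ge\frac12\log n$ and $B$ such that
$$4^ke^{\rho(s_k-qu_{k-2})}\le B\quad(1\le k<J),\qquad4^Je^{\rho(S-qu_{J-2})}\le B. \tag{C.1}$$

*Case $\rho>1/5$.* Take $J$ and $T$ as in Section 3.1, and let $b=\max\{1,(\log n)/(2T)\}$. Put
$$u_k=bw_k\quad(k\le J-2),\qquad u_J=u_{J-1}=u_{J-2},\qquad S=bT .$$
For $1\le k\le J-2$, recursion (3.1) and $w_{k+1}>0$ give $w_{k-1}<w_k\le4w_{k-1}$. Summing (3.1) gives $w_0+\dots+w_{k-1}=1+qw_{k-2}$. Every exponent in (C.1) therefore equals $\rho b$, and we take $B=4^Je^{\rho b}\le C(\rho)n^{\rho^\star/2}$.

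*Case $\rho\le1/5$.* Put $b=(\log4)/\rho$ and $u_k=b(2^{k+1}-1)$, so that $s_k=b(2^{k+1}-2-k)$. Since $q\ge4$, we have $s_k-qu_{k-2}\le b(2-k)$ for $k\ge1$. Choose $J\ge2$ so large that $S:=s_J\ge\frac12\log n$. Then (C.1) holds with $B=16$.

In both cases define
$$|f|_*^2=e^{-2S}f_0^2+\sum_{k=1}^{J-1}4^{-k}(f_k-g_kf_0)^2 .$$
Property (a) follows from $g_k\le2^{-k}$, and (b) follows from $|g|_*=e^{-S}$.

For (c), consider the indices $k\in\{-1,0,\dots,J-1\}$ of the parity for which the hypothesis holds. For such $k\ge1$ we have $g_k|f_0|\le e^{-s_{k+1}}+2^k|f|_*$, that is,
$$|f_0|\le2^ke^{-u_k}+4^ke^{s_k}|f|_* . \tag{C.2}$$
Call $k$ *good* if $|f_0|\le2^{k+1}e^{-u_k}$. The first index of the given parity, which is $-1$ or $0$, is good.

If some index of this parity is not good, let $k$ be the first one. Then (C.2) gives $|f_0|\le2\cdot4^ke^{s_k}|f|_*$. Since $k-2$ is good, also $|f_0|\le2^{k-1}e^{-u_{k-2}}$.

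If all indices of this parity are good, the last one gives $|f_0|\le2^Je^{-u_{J-2}}$. We also have $|f_0|\le e^S|f|_*$.

In either situation, raise the bound involving $|f|_*$ to the power $\rho$, raise the other bound to the power $1-\rho$, and multiply. By (C.1), $|f_0|\le2B|f|_*^\rho$. ∎

### D Proof of Proposition 4.1

*Part (i).* The spectral density is proportional to $(1+\xi^2)^{-2}$. Hence the reproducing kernel Hilbert space of $X$ is the Sobolev space $H^2[0,1]$, and $\|\cdot\|_\Gamma$ is equivalent to its dual norm. This Sobolev space is the direct sum of its periodic subspace and the span of $B_1(s)=s-\frac12$ and $B_2(s)=s^2-s+\frac16$. Therefore
$$\|h\|_\Gamma^2\asymp\sum_jj^{-4}[h]_j^2+\langle h,B_1\rangle^2+\langle h,B_2\rangle^2. \tag{D.1}$$
The function $B_1$ has only sine coefficients, and $B_2$ has only cosine coefficients. They are of exact order $j^{-1}$ and $j^{-2}$ respectively.

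Let $m\ge4$. For $r=1,2$, let $U_r$ be the part of $B_r$ with indices in $(m/2,m]$, so that $\|U_r\|\asymp m^{1/2-r}$. Define
$$Ah=\Pi_m^\perp h-\sum_{r=1}^2a_r\frac{U_r}{\|U_r\|^2},\qquad a_r=\langle\Pi_m^\perp h,B_r\rangle .$$
Then $h-Ah\in\mathbb H_m$, the map $A$ vanishes on $\mathbb H_m$, and $Ah$ is orthogonal to $B_1$ and $B_2$. The Cauchy–Schwarz inequality and (D.1) give
$$|a_r|\le Cm^{1/2-r}\|h\|,\qquad|a_r|\le|\langle h,B_r\rangle|+|\langle\Pi_mh,B_r\rangle|\le Cm^{5/2-r}\|h\|_\Gamma .$$
It follows that $A$ is bounded in both $\|\cdot\|$ and $\|\cdot\|_\Gamma$, uniformly in $m$. For $m<4$, the map $A=\Pi_m^\perp$ is bounded in both norms. Since $Ah=A(h-g)$ for every $g\in\mathbb H_m$, the approximant $h-Ah$ is optimal up to a constant in both norms. Thus $\kappa_n\le C$.

Condition (1.2) would make the projections $\Pi_m$ uniformly bounded in $\|\cdot\|_\Gamma$. Let $U$ be the part of $B_1$ with indices in $(m,2m]$, and put $h=U_1/\|U_1\|^2-U/\|U\|^2$. By (D.1), $\|h\|_\Gamma\le Cm^{-3/2}$ while $\|\Pi_mh\|_\Gamma\ge c$. So (1.2) fails.

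*Part (ii).* Here
$$\|f\|_\Gamma^2=\sqrt\pi\int_{\mathbb R}|\widehat f(z)|^2e^{-\pi^2z^2}dz,\qquad\widehat f(z)=\int_0^1f(s)e^{-2\pi izs}ds .$$
Trigonometric polynomials $f=\sum_{|j|\le m}c_je^{2\pi ijs}$ correspond bijectively to algebraic polynomials $P$ of degree at most $2m$, through
$$c_j=(-1)^{m-j}\binom{2m}{m+j}P(j).$$
Partial fractions give $\sum_jc_j/(z-j)=(2m)!\,P(z)/\prod_{|j|\le m}(z-j)$. With the product formula for the sine, we obtain
$$|\widehat f(z)|=\binom{2m}{m}|P(z)|\,G(z),\qquad G(z)=\prod_{j>m}|1-z^2/j^2| .$$
The choice $P\equiv1$ corresponds to $f=\pm(2\sin\pi s)^{2m}$, which has constant sign. Hence $G\le G(0)=1$ on $\mathbb R$. For $|z|\le\sqrt{m/2}$ we also have $G(z)\ge1-z^2/m\ge1/2$.

Let $m$ be the largest integer with $m^{2m}\le n$, so that $m\sim\log n/(2\log\log n)$. Put $t=16^mm^{-2m}$, which lies in $[1/n,1]$ for large $n$. Let $h$ be the real cosine polynomial corresponding to $P(z)=(z/m)^{2m}$. Then $\|h\|^2\le16^m$ and $\|\Pi_{2m-1}^\perp h\|^2=2$. The Gaussian moment bound $\sqrt\pi\int z^{4m}e^{-\pi^2z^2}dz\le m^{2m}$ gives $\|h\|_\Gamma^2\le t$. The denominator in (3.4), at dimension $2m-1$, is therefore at most $4t$.

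It remains to show that $E_{2m-1}(h;t)\ge e^{m/3}t$ for large $m$. Let $f\in h+\mathbb H_{2m-1}$ satisfy $\|f\|_\Gamma^2\le e^{m/3}t$. We prove that $\|f\|^2\ge e^{m/3}$.

The polynomial $P$ associated with $f$ satisfies $P(m)=1$. By the lower bound on $G$, the polynomial $v\mapsto P(v\sqrt{m/2})$ has $L^2[-1,1]$-norm at most $C^mm^{-m}$. Expanding it in Legendre polynomials bounds each of its monomial coefficients by $C^mm^{-m}$. Thus the coefficient of $u^k$ in $P(mu)$ is at most $C^mm^{k/2-m}$ in modulus. With $r=\lceil m/\sqrt{\log m}\rceil$, we can write
$$P(mu)=u^{2m-r}W(u)+\Delta(u),\qquad\deg W\le r,\qquad\sup_{[0,1]}|\Delta|\le C^mm^{-r/2}.$$
The last bound decays faster than any exponential in $m$. In particular, $|W(1)|\ge1/2$.

Choose $r+1$ equally spaced points of the form $j/m$ in $[3/4,7/8]$, with spacing at least $1/(20r)$. By Lagrange interpolation, $|W(1)|$ is at most $(10r)^r/r!=e^{o(m)}$ times the largest value of $|W|$ at these points. At one of them, say $u=j/m$, we therefore have $|P(j)|\ge u^{2m}e^{-o(m)}$. Stirling's formula gives
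$$|c_j|\ge\exp\Big(2m\Big[H\Big(\frac{1-u}2\Big)+\log u\Big]-o(m)\Big),$$
where $H(v)=-v\log v-(1-v)\log(1-v)$. The expression in square brackets is concave in $u$, and it exceeds $0.089$ at $u=3/4$ and at $u=7/8$. Hence $\|f\|^2\ge|c_j|^2\ge e^{m/3}$ for large $m$.

We conclude that $\kappa_n\ge e^{m/3}/4$, which implies the assertion. ∎
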